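# Analysis of Replicable Sampling for Association Rule Mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how large a sample must be if mining it is to give the same answer twice. Chakaravarthy, Pandit and Sabharwal showed that an ϵ-close solution to frequent itemset mining or association rule mining at support θ can be read from a sample whose size is linear in the maximum transaction length Δ. Such solutions are not unique, and two samples may give different ones. An algorithm is *ρ-replicable* if two runs with the same seed and independent samples return identical answers with probability at least $1-\rho$. We show that, for both mining problems, the optimal sample size of a ρ-replicable algorithm with failure probability $1/4$ is

$$\Theta\left(\frac{\Delta^3\log(1/\theta)}{\epsilon^4\theta^2\rho^2}\right).$$

This holds up to absolute constants when ϵ, θ and ρ are below a constant, $\Delta\ge C\epsilon^{-2}\log(1/\theta)$, and there are at least $C\Delta/\sqrt\theta$ items. In the same range, if two lists of itemsets need only have expected Jaccard distance at most ρ, the optimal sample size is quadratic in Δ; here our bounds differ by a factor $O(1/\epsilon)$. All the bounds are independent of the number of transactions and the number of items. They concern sample size, not running time.

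**Keywords:** frequent itemset mining, association rule mining, sampling, replicability

## 1. INTRODUCTION

Association rule mining [1] searches a database of transactions for itemsets that occur often, and for rules that predict one item from others. On a massive database it is attractive to mine only a random sample. A sample cannot decide the status of an itemset whose frequency is very near the support threshold θ. Chakaravarthy, Pandit and Sabharwal [7] therefore introduced *ϵ-close* solutions, which may treat itemsets with frequency between $(1-\epsilon)\theta$ and θ arbitrarily. They proved that $O(\frac{1}{\epsilon^2\theta}(\Delta+\log\frac h\theta))$ sampled transactions give such a solution with probability $1-1/h$.

This freedom has a side effect. An analyst and an auditor who mine separate samples can both be correct and still publish different rules. There can be exponentially many itemsets in the undecided range, and a disagreement on any one of them changes the answer. The question we answer is: "how large must the samples be for the two answers to coincide?" We formalize it with the notion of replicability of Impagliazzo *et al.* [15], in which the two parties share a random seed but not their samples.

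The table summarizes the results for constant $h\ge4$, in the range of parameters stated in the abstract.

| Requirement | Sample size |
|---|---|
| each answer is ϵ-close [7] | $O(\Delta/(\epsilon^2\theta))$ |
| in addition, two lists of itemsets nearly coincide | $O(\Delta^2/(\epsilon^2\theta\rho^2))$ and $\Omega(\Delta^2/(\epsilon\theta\rho^2))$ |
| in addition, two answers are identical | $\Theta(\Delta^3\log(1/\theta)/(\epsilon^4\theta^2\rho^2))$ |

Our main contribution is the last row, and especially its lower bound. The analysis has three main ideas.

1. We fit a synthetic database by a random procedure that never errs on its input, and whose law changes little when the database is replaced by a sample. Counting itemsets by frequency, as in [7], keeps the number of items out of the bound.
2. We derive lower bounds from Gaussian isoperimetry, with no logarithmic loss.
3. We build databases in which one ϵ-close solution carries information about $\Omega(\Delta^2\log(1/\theta)/(\epsilon^2\theta))$ hidden parameters, while one transaction says very little about any of them.

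### 1.1 Prior Work

Toivonen [22] analyzed sampling followed by a verifying pass. The guarantees of [7] need no such pass. Riondato and Upfal [20] obtained data-dependent bounds through VC-dimension. Liberty *et al.* [19] proved that a sample is nearly the smallest sketch of itemset frequencies. Tatti *et al.* [21] measure how likely a property of a single itemset is to survive subsampling. As far as we know, agreement between entire solutions has not been studied.

Replicable algorithms are known for frequent single items [8, 15]. For $k$ arbitrary statistical queries, $\tilde O(k/(\alpha^2\rho^2))$ samples give additive error α [2, 13, 17]. For itemsets, $k$ is exponential in Δ.

The closest upper bound comes from privacy. Bun *et al.* [5] convert private algorithms into replicable ones, roughly squaring the sample size. Applied to private multiplicative weights [12] at constant ρ, this gives $\Delta^3/(\epsilon^4\theta^4)$ times logarithmic factors, which involve the number of items. A relative-error mechanism [10] can be used in the same way to lower the power of $1/\theta$. Thus a cubic upper bound is implicit in earlier work. Our algorithm follows the outline of [11] and of [5]; its contribution is to lose nothing beyond a constant.

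The known lower bounds are $\tilde\Omega(d)$ samples for $d$ one-way marginals and $\tilde\Omega(d^2)$ for agnostic learning in VC-dimension $d$ [5]. Hopkins *et al.* [13] connected replicable mean estimation with isoperimetry, and our Lemma 5.1 builds on that idea. We know of no earlier lower bound for itemsets that is more than quadratic in Δ. Bounds for privacy do not supply one, since the conversion from replicability to privacy is nearly linear [5]. Our use of "key" items to select a part of the database comes from [6, 19]. Approximate forms of replicability for classifiers are studied in [14].

## 2. ASSOCIATION RULE MINING

A database $T$ consists of $N$ transactions, each a set of at most Δ out of $m$ items. The *frequency* $f_W$ of an itemset $W$ is the fraction of transactions that contain it. The empty set counts as an itemset. A rule $W\Rightarrow I$, with $I\notin W$, has *support* $f_{W\cup\{I\}}$ and *confidence* $f_{W\cup\{I\}}/f_W$. Double counting, as in Lemma 4.1 of [7], gives

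$$\sum_W f_W\le 2^\Delta,\qquad \sum_I f_{\{I\}}\le\Delta. \tag{1}$$

Fix $\theta,\gamma\in(0,1]$ and $\epsilon\in(0,1)$. A family of itemsets is *ϵ-close* if it contains every $W$ with $f_W\ge\theta$ and no $W$ with $f_W<(1-\epsilon)\theta$. A family of rules is *ϵ-close* if it contains every rule with support at least θ and confidence at least γ, and no rule with support below $(1-\epsilon)\theta$ or confidence below $(1-\epsilon)\gamma$.

For distributions on a finite set, $TV(P,Q)$ is the total variation distance and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ is the Hellinger distance. We use three standard facts: $TV\le H$; $H^2$ is subadditive over product distributions; and $H$ does not increase when a map is applied to the outcome.

## 3. PROBLEM FORMULATION

A *sampling algorithm* receives a random seed and $S$ transactions drawn with replacement, independently of the seed. It knows $m$, Δ and the accuracy parameters, and nothing else about $T$. It *solves* a mining problem if, on every database, its output is ϵ-close with probability at least $1-1/h$, where $h\ge2$.

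Consider two runs with the same seed and independent samples, and let $\rho\in(0,1)$.

- The algorithm is *ρ-replicable* if, on every database, the two outputs differ with probability at most ρ.
- It is *ρ-similar* if, on every database, the two output families $\mathcal F_1,\mathcal F_2$ have expected Jaccard distance at most ρ. This distance is the metric $|\mathcal F_1\triangle\mathcal F_2|/|\mathcal F_1\cup\mathcal F_2|$, with $0/0=0$.

**Remark.** Two parties who can address the same rows could let the seed choose the sample. The model is meant for parties who cannot, for instance because each is handed its own random extract.

### 3.1 Replicable Itemset Mining: a Simple Bound

Let $\hat f_W$ be the frequency of $W$ in the sample. Throughout, we write

$$\ell_W=\ln(f_W+\theta),\quad \hat\ell_W=\ln(\hat f_W+\theta),\quad \xi_W=\hat\ell_W-\ell_W,\quad u_W=\frac{f_W}{f_W+\theta},$$

$$U=2^\Delta/\theta,\qquad L=\Delta+\ln(2/\theta),\qquad \sigma=(S\theta)^{-1/2},\qquad \tau=\epsilon/100.$$

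By (1), $\sum_Wu_W\le U$. The following bound is useful because it is proportional to $u_W$.

**LEMMA 3.1.** *For $0\le\lambda\le\sigma^{-2}$, we have $\mathbb E\cosh(\lambda\xi_W)-1\le u_W(e^{\lambda^2\sigma^2}-1)$.*

PROOF. Since $|\ln a-\ln b|\le|a-b|/\sqrt{ab}$, we have $|\xi_W|\le|Z|$, where $Z=(\hat f_W-f_W)/\sqrt{\theta(f_W+\theta)}$. This is a sum of $S$ independent centered terms, each at most $\sigma^2$ in absolute value, with total variance at most $u_W\sigma^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\pm\lambda Z}\le e^{u_W\lambda^2\sigma^2}$. Finally, $e^{uy}-1\le u(e^y-1)$ for $u\in[0,1]$. □

Call the sample *accurate* if $|\xi_W|\le\tau$ for all $W$. Take $\lambda=\tau/(2\sigma^2)$ and $y=\tau^2/(4\sigma^2)$. By Markov's inequality,

$$\Pr[|\xi_W|>\tau]\le u_W\frac{e^y-1}{\cosh2y-1}\le\frac{2u_W}{e^y-1}.$$

Hence the sample is accurate with probability at least $1-1/h$ if

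$$S\ge\frac4{\tau^2\theta}\ln(1+2Uh). \tag{2}$$

This recovers the bound of [7].

A first attempt at replicability is to randomize the threshold, as in [15]. The *random cut-off algorithm* uses the seed to draw $v$ uniformly from $V=[\ln(2\theta)-\epsilon/3,\ \ln(2\theta)-\epsilon/6]$, and reports $\hat{\mathcal F}(v)=\{W:\hat\ell_W\ge v\}$. If $f_W\ge\theta$ then $\ell_W\ge\ln(2\theta)$. If $f_W<(1-\epsilon)\theta$ then $\ell_W<\ln(2\theta)-\epsilon/2$. So the output is ϵ-close whenever the sample is accurate.

Let $\mathcal F(v)=\{W:\ell_W\ge v\}$, and assume $\sigma\le1/10$. We claim that, for $v\in V$,

$$\mathbb E|\hat{\mathcal F}(v)\triangle\mathcal F(v)|\le14D(v),\qquad\text{where } D(v)=\sum_Wu_We^{-|\ell_W-v|/\sigma}. \tag{3}$$

Put $t=|\ell_W-v|/\sigma$. The itemset $W$ lies in the symmetric difference only if $|\xi_W|\ge t\sigma$. If $t\ge1$, Lemma 3.1 with $\lambda=1/\sigma$ bounds the probability of this by $u_W(e-1)/(\cosh t-1)\le9u_We^{-t}$. If $t<1$, then $u_W\ge1/5$, so $14u_We^{-t}\ge1$. This proves (3).

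The average of $D$ over $V$ is at most $12\sigma U/\epsilon$. Therefore the algorithm is ρ-replicable with $S=O(4^\Delta/(\epsilon^2\theta^3\rho^2))$.

### 3.2 Main Question

The simple bound is independent of $m$ and $N$, but exponential in Δ. The main question is how much of this cost is necessary. In Section 4, we prove the following upper bound, which holds for all values of the parameters.

**THEOREM 3.2.** *There is a ρ-replicable algorithm that solves both ϵ-close frequent itemset mining and ϵ-close association rule mining with*

$$S=O\left(\frac{\Delta L^2\ln(2/\theta)}{\epsilon^4\theta^2\rho^2}+\frac{\ln h}{\epsilon^2\theta}\right).$$

In Section 5, we prove a lower bound. Its hypotheses imply $L=O(\Delta)$, so for constant $h$ it matches Theorem 3.2.

**THEOREM 3.3.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon,\theta\le c$, $\rho\le1/10$, $h\ge4$, $\Delta\ge C\epsilon^{-2}\ln(1/\theta)$ and $m\ge C\Delta/\sqrt\theta$. Every ρ-replicable algorithm that solves ϵ-close frequent itemset mining, or ϵ-close association rule mining for some γ, has*

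$$S\ge c\,\frac{\Delta^3\ln(1/\theta)}{\epsilon^4\theta^2\rho^2}.$$

In Section 6, we consider the weaker requirement.

**THEOREM 3.4.** *(a) The random cut-off algorithm is ρ-similar and solves ϵ-close frequent itemset mining with $S=O\big(\frac{L^2}{\epsilon^2\theta\rho^2}+\frac{\ln h}{\epsilon^2\theta}\big)$.*

*(b) There are absolute constants $c,C>0$ such that, if $\epsilon\le c$, $\theta\le1/2$, $\rho\le1/10$, $h\ge4$ and $m\ge\Delta\ge C$, then every ρ-similar algorithm that solves this problem has $S\ge c\Delta^2/(\epsilon\theta\rho^2)$.*

## 4. SAMPLING SCHEME AND ANALYSIS

### 4.1 The Algorithm

We first describe a randomized procedure FIT. Its input is any database $T'$, with frequencies $p_W$. The algorithm applies it to the sample, and the analysis also applies it to $T$.

**Choosing items.** Let $\omega(x)=\frac\pi2\min\{1,(4x/\theta-1)_+\}$, where $x_+=\max\{x,0\}$. Put each item $I$ in a set $J$ independently with probability $\sin^2\omega(p_{\{I\}})$. Items of frequency at least $\theta/2$ are always chosen, and items of frequency at most $\theta/4$ never are. By (1), $|J|\le4\Delta/\theta$.

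Let $X$ be the family of subsets of $J$ of size at most Δ, so that $|X|\le(4e/\theta)^\Delta$. Let ν be the uniform distribution on $X$.

**Rounds.** Let $\beta=\tau^{-1}\ln(1+\sqrt U)$. Repeat the following.

- For $W\in X$, let $g_W=\nu\{x:W\subseteq x\}$. For $s=\pm1$, define a score and an amplitude by
$$\mathrm{sc}(W,s)=s\ln\frac{p_W+\theta}{g_W+\theta},\qquad A_{W,s}=U^{-1/2}\left(e^{\beta(\mathrm{sc}(W,s)-\tau)_+}-1\right).$$
- Let $A$ be the vector of these amplitudes. Give the option *stop* the amplitude $(1-\|A\|_2)_+$.
- Choose a pair $(W,s)$, or *stop*, with probability proportional to the squared amplitude.
- If $(W,s)$ is chosen, multiply $\nu(x)$ by $e^{s\tau/4}$ for every $x\supseteq W$, and renormalize.

**Output.** On stopping, report the itemsets $W\in X$ with $g_W\ge(1-\epsilon/2)\theta$. Report the rule $W\Rightarrow I$ if $W\cup\{I\}$ is reported and $g_{W\cup\{I\}}\ge(1-\epsilon/2)\gamma g_W$.

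The output is determined by the *transcript*, which consists of $J$ and the choices made in the rounds. Lemma 4.1 below shows that transcripts lie in a finite set that depends only on the parameters.

We use *correlated sampling* [4, 18]. For any finite set, there is a map $CS(P,r)$, where $r$ is a random seed, that has law $P$ and satisfies

$$\Pr_r[CS(P,r)\ne CS(Q,r)]\le2\,TV(P,Q)\quad\text{for all }P,Q.$$

Our algorithm computes the law $Q$ of the transcript of FIT on the sample, and returns the output of the transcript $CS(Q,r)$.

### 4.2 Reporting an ϵ-close Solution

**LEMMA 4.1.** *On every input, FIT makes at most $R=8\Delta\ln(4e/\theta)/(\tau^2\theta)$ updates. When it stops, all scores are less than $2\tau$.*

PROOF. Let μ be the law of $t\cap J$ for a random transaction $t$ of $T'$. The relative entropy $KL(\mu\|\nu)$ is nonnegative and starts at no more than $\ln|X|$.

A chosen pair has positive amplitude, so its score exceeds τ. Hence $s(p_W-g_W)\ge\frac\tau2(g_W+\theta)$. The update lowers the relative entropy by

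$$\frac{s\tau}4p_W-\ln\left(1+g_W(e^{s\tau/4}-1)\right)\ge\frac\tau4s(p_W-g_W)-\frac{\tau^2}{16}g_W\ge\frac{\tau^2\theta}8.$$

This proves the first claim. A score of $2\tau$ or more gives an amplitude of at least 1, and then *stop* has amplitude 0. □

**LEMMA 4.2.** *If the sample is accurate, every possible output of FIT on the sample is ϵ-close for $T$.*

PROOF. An item with $f_{\{I\}}\ge\theta$ has $\hat f_{\{I\}}\ge2\theta e^{-\tau}-\theta\ge\theta/2$. So every θ-frequent itemset lies in $X$. For $W\in X$, Lemma 4.1 shows that $\ln(g_W+\theta)$ is within $3\tau$ of $\ell_W$. Thus

$$|g_W-f_W|\le\frac\epsilon{32}(f_W+\theta). \tag{4}$$

It follows that $f_W\ge\theta$ implies $g_W\ge(1-\epsilon/16)\theta$, and that $f_W<(1-\epsilon)\theta$ implies $g_W<(1-\epsilon/2)\theta$. This settles the itemsets and the supports of the rules.

Suppose that $W\cup\{I\}$ is reported. By (4), $f_W\ge f_{W\cup\{I\}}\ge\theta/3$. So both frequencies are estimated with relative error at most $\epsilon/8$. The estimated confidence is therefore between $1-\epsilon/4$ and $(1-\epsilon/4)^{-1}$ times the true one. Since $(1-\epsilon)/(1-\epsilon/4)\le1-\epsilon/2$, the threshold $(1-\epsilon/2)\gamma$ accepts and rejects as required. □

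### 4.3 Agreeing on the Transcript

We compare FIT on $T$ with FIT on the sample, one step at a time.

**LEMMA 4.3.** *Assume $2\beta\sigma\le1$. The expected squared Hellinger distance between the two laws of $J$ is at most $40\Delta/(\theta^2S)$. After any fixed history, the expected squared Hellinger distance between the two laws of the next choice is at most $1280\beta^2\sigma^2$.*

PROOF. The function ω is $(2\pi/\theta)$-Lipschitz. So an item contributes at most $(2\pi/\theta)^2(\hat f_{\{I\}}-f_{\{I\}})^2$ to the first distance. Taking expectations and using (1) proves the first claim.

Now fix a history. It determines $X$ and $g$. Let $A$ and $\hat A$ be the amplitude vectors for $T$ and for the sample. The two scores of $(W,s)$ differ by $|\xi_W|$, so

$$|\hat A_{W,s}-A_{W,s}|\le(A_{W,s}+U^{-1/2})(e^{\beta|\xi_W|}-1).$$

We have $(e^{|x|}-1)^2\le2(\cosh2x-1)$. Lemma 3.1 with $\lambda=2\beta$ therefore gives $\mathbb E(e^{\beta|\xi_W|}-1)^2\le16u_W\beta^2\sigma^2$. Using $u_W\le1$ and $\sum_Wu_W\le U$, we get

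$$\mathbb E\|\hat A-A\|^2\le32\beta^2\sigma^2\sum_{W,s}u_W(A_{W,s}^2+U^{-1})\le32\beta^2\sigma^2(\|A\|^2+2).$$

Append the amplitude of *stop* to $A$ and $\hat A$, obtaining $B$ and $\hat B$. Then $\|\hat B-B\|^2\le2\|\hat A-A\|^2$. Also $\|B\|^2\ge\max\{\|A\|^2,1/2\}$, so $\|A\|^2+2\le5\|B\|^2$. The Hellinger distance between the two choices is

$$\left\|\frac{\hat B}{\|\hat B\|}-\frac B{\|B\|}\right\|\le\frac{2\|\hat B-B\|}{\|B\|}.$$

Combining these bounds proves the second claim. □

The next lemma adds up the steps. It is a form of the known chain rule for Hellinger distance [9, 16], and we include a short proof. The point is that the expectation is taken under only one of the two processes.

**LEMMA 4.4.** *Let $P,Q$ be the laws of two random root-to-leaf paths in a finite tree, with transition laws $P_w,Q_w$ at node $w$. Let $P(w),Q(w)$ be the probabilities of reaching $w$, and let $\eta=\sum_wP(w)H^2(P_w,Q_w)$. Then $TV(P,Q)\le3\sqrt\eta$.*

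PROOF. Cut each path at its first node with $Q(w)>4P(w)$, if there is one. Let $P',Q'$ be the laws of the last node of the cut path. Telescoping over the internal nodes of the cut tree gives

$$H^2(P',Q')=\sum_w\sqrt{P(w)Q(w)}\,H^2(P_w,Q_w)\le2\eta.$$

At a cut node, $P(w)\le(\sqrt{Q(w)}-\sqrt{P(w)})^2$. So the $P$-probability of a cut is at most $2\eta$. Therefore $TV(P,Q)\le TV(P',Q')+2\eta\le\sqrt{2\eta}+2\eta$. Since also $TV\le1$, the lemma follows. □

### 4.4 Proof of Theorem 3.2

With a large enough constant, the stated sample size satisfies (2) and $2\beta\sigma\le1$. Correctness then follows from Lemma 4.2.

Let $P$ be the law of the transcript on $T$, and $Q$ its law on the sample. The law $P$ does not depend on the sample, and a transcript has at most $R+1$ rounds. So Lemma 4.3 gives

$$\mathbb E\eta\le\frac{40\Delta}{\theta^2S}+1280(R+1)\beta^2\sigma^2=O\left(\frac{\Delta L^2\ln(2/\theta)}{\epsilon^4\theta^2S}\right).$$

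By Lemma 4.4, each run's transcript differs from $CS(P,r)$ with probability at most $6\sqrt{\mathbb E\eta}$. Two runs therefore disagree with probability at most $12\sqrt{\mathbb E\eta}\le\rho$. This completes the proof of Theorem 3.2.

## 5. THE LOWER BOUND

It is convenient to sample from arbitrary distributions on transactions. Call a family of itemsets *valid* for a distribution if it contains every $W$ with $f_W>\theta$ and no $W$ with $f_W<(1-\epsilon)\theta$.

Every distribution is a limit of databases, and an ϵ-close solution for a sufficiently near database is valid for the limit. The law of an algorithm's outputs is continuous in the input distribution. Hence an algorithm that solves the problem returns a valid family with probability at least $1-1/h$ on every distribution. It also remains ρ-replicable, or ρ-similar, on every distribution.

### 5.1 An Isoperimetric Lemma

Let Γ be the standard Gaussian measure on $\mathbb R^M$. The Gaussian isoperimetric inequality [3] and the coarea formula give an absolute constant $c_0>0$ with the following property. If $\psi\ge0$ is Lipschitz and $\Gamma\{\psi>0\}\le e^{-B}$ with $B\ge1$, then

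$$\int\|\nabla\psi\|\,d\Gamma\ge c_0\sqrt B\int\psi\,d\Gamma. \tag{5}$$

**LEMMA 5.1.** *Let $(\mu_z)_{z\in\mathbb R^M}$ be distributions on a finite set with $H(\mu_z,\mu_{z'})\le\kappa\|z-z'\|$. Consider an algorithm with finitely many outputs that uses $S$ samples and is ρ-replicable on every $\mu_z$, where $\rho\le1/10$. Suppose that each output $y$ has a measurable set $E_y\subseteq\mathbb R^M$ such that:*

1. *$\Gamma\{z:\mathrm{dist}(z,E_y)<1\}\le e^{-B}$;*
2. *if $z\sim\Gamma$ and $y$ is the output on $\mu_z$, then $\Pr[z\in E_y]\ge1/2$.*

*If $B$ exceeds an absolute constant, then $S=\Omega(B/(\kappa^2\rho^2))$.*

PROOF. Fix the seed. Let $\pi_y(z)$ be the probability of output $y$ on $\mu_z$, and let $\pi^*=\max_y\pi_y$. Each $\pi_y$ is $\kappa\sqrt S$-Lipschitz. Two runs disagree with probability $1-\sum_y\pi_y^2\ge1-\pi^*$. Averaging over the seed and $z$, we get $\mathbb E(1-\pi^*)\le\rho$.

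Define

$$\phi(x)=\min\{1,(4x-2)_+\},\qquad \psi_y(z)=\phi(\pi_y(z))\,(1-\mathrm{dist}(z,E_y))_+ .$$

By the first hypothesis, (5) applies to every $\psi_y$.

At each $z$, at most one $\psi_y$ is positive. The gradient of $\psi_y$ vanishes almost everywhere on its zero set, and $\phi(\pi_y)$ is locally constant where $\pi_y>3/4$. So, almost everywhere,

$$\sum_y\|\nabla\psi_y\|\le4\kappa\sqrt S\cdot\mathbf 1[\pi^*\le3/4]+1.$$

Since $\Pr[\pi^*\le3/4]\le4\rho$, the right side has expectation at most $16\kappa\sqrt S\rho+1$.

Let $y^*$ attain $\pi^*$ at $z$. Since $1-\phi(x)\le2(1-x)$ on $[0,1]$,

$$\sum_y\psi_y(z)\ge\mathbf 1[z\in E_{y^*}]-2(1-\pi^*)\ge\sum_y\pi_y(z)\mathbf 1[z\in E_y]-3(1-\pi^*).$$

The last expression has expectation at least $1/2-3\rho\ge1/5$. Summing (5) over $y$ and averaging over the seed gives $c_0\sqrt B/5\le16\kappa\sqrt S\rho+1$. □

### 5.2 The Hard Databases

Set

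$$n=\lfloor\Delta/5\rfloor,\qquad q=\left\lfloor\frac1{8\sqrt\theta}\right\rfloor,\qquad\alpha=1000\epsilon,\qquad d=\left\lfloor\frac{\ln q}{2\alpha^2}\right\rfloor.$$

For suitable $c$ and $C$, the hypotheses of Theorem 3.3 imply

$$\alpha\le\tfrac12,\quad q\ge36,\quad64\theta\le q^{-2}\le128\theta,\quad1\le d\le n,\quad n\ge96/\epsilon,\quad e^{-n/3}\le\epsilon\theta/4.$$

The hidden vector $z$ has $M=n^2q^2d$ coordinates, indexed by $(i,b,k,a)\in[n]\times[nq]\times[d]\times[q]$. Let $x=\tanh z$, coordinatewise. A transaction of $\mu_z$ has four parts. The first three are chosen independently.

- **Key.** Choose $i\in[n]$ uniformly. Include the items $K_j$ for $j\in[n]\setminus\{i\}$.
- **Ruler.** Choose $j_0\in[n]$ uniformly. Include the items $R_j$ for $j_0\le j\le n$.
- **Address.** For each $k\in[d]$, choose $(a_k,s_k)\in[q]\times\{\pm1\}$ uniformly and independently. Include the item $A_{k,a_k,s_k}$.
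- **Payload.** Given the key and the address, select each item $P_b$, $b\in[nq]$, independently with probability $G(\Lambda_b/q)$, where
$$G(w)=\frac w{1+w},\qquad\Lambda_b=\prod_{k=1}^d(1+\alpha s_kx_{i,b,k,a_k}).$$
Include the selected items if there are at most $2n$ of them. Otherwise the payload *overflows*, and we include none.

A transaction has at most $5n-1\le\Delta-1$ items. The total number of items is $O(nq)=O(\Delta/\sqrt\theta)$.

Call $z$ *good* if the probability of overflow under $\mu_z$ is at most $\epsilon\theta$.

**LEMMA 5.2.** *A random $z\sim\Gamma$ is good with probability at least $3/4$.*

PROOF. Fix the key and the address, and let $z$ be random. The $\Lambda_b$ depend on disjoint coordinates of $z$, and each has mean 1. Since $G(w)\le w$, the $nq$ payload items are selected independently, each with probability at most $1/q$. By the Chernoff bound, overflow has probability at most $e^{-n/3}\le\epsilon\theta/4$. Now apply Markov's inequality. □

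### 5.3 A Transaction Reveals Little

**LEMMA 5.3.** *We have $H(\mu_z,\mu_{z'})\le\kappa\|z-z'\|$, with $\kappa^2=\alpha^2/(2nq^2)$.*

PROOF. It suffices to treat the law $\tilde\mu_z$ of all the random choices, before the overflow rule is applied. This law is positive and smooth in $z$. Let a dot denote the derivative along a unit vector $w$. Then $|\dot x|\le|w|$ coordinatewise.

The selection of $P_b$ has log-odds $\ln(\Lambda_b/q)$ and variance at most $\Lambda_b/q$. Given the key and the address, the Fisher information in direction $w$ is therefore at most

$$\frac1q\sum_b\Lambda_b\left(\sum_k\frac{\alpha s_k\dot x_{i,b,k,a_k}}{1+\alpha s_kx_{i,b,k,a_k}}\right)^2.$$

Expand the square and average over the address. The factors of $\Lambda_b$ are independent and have mean 1. In a cross term, the factor with index $k$ cancels the corresponding denominator, leaving $\alpha s_k\dot x_{i,b,k,a_k}$, which has mean zero. So the cross terms vanish. The $k$-th diagonal term is at most $\frac{2\alpha^2}q\sum_aw_{i,b,k,a}^2$.

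Averaging over $i$, the Fisher information is at most $2\alpha^2/(nq^2)$. The squared norm of the derivative of $\sqrt{\tilde\mu_z}$ is one quarter of the Fisher information. Integrating along the segment from $z$ to $z'$ proves the lemma. □

### 5.4 A Solution Reveals Much

Ignore overflow for the moment. For a coordinate $e=(i,b,k,a)$ and a sign $s$, let $\varphi_e^s(z)$ be $q$ times the probability that $P_b$ is selected, given key $i$ and $(a_k,s_k)=(a,s)$.

**LEMMA 5.4.** *We have $\varphi_e^s\in[1/4,3/2]$. The difference $\varphi_e^+-\varphi_e^-$ has the sign of $x_e$, and its absolute value is at least $\alpha|x_e|$.*

PROOF. Let $\Lambda'$ be the product of the factors of $\Lambda_b$ other than the $k$-th. Over the random address, $\mathbb E\Lambda'=1$ and $\mathbb E\Lambda'^2\le(1+\alpha^2)^d\le\sqrt q$.

Put $F(w)=q\,\mathbb E\,G(w\Lambda'/q)$, so that $\varphi_e^s=F(1+\alpha sx_e)$. Since $1-2w\le G'(w)\le1$, we have

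$$1\ge F'(w)\ge1-3/\sqrt q\ge1/2\qquad\text{for }w\in[0,3/2].$$

Both claims follow from this and $F(0)=0$. □

For a family $y$ of itemsets, let $E_y$ be the set of good $z$ such that $y$ is valid for $\mu_z$.

**LEMMA 5.5.** *If $z,z'\in E_y$, then $\sum_e|\varphi_e^s(z)-\varphi_e^s(z')|\le21\epsilon M$ for each sign $s$.*

PROOF. Fix $b,k,a,s$. For $Y\subseteq[n]$ with $|Y|\ge n/2$, consider the itemset

$$W=\{K_j:j\in[n]\setminus Y\}\cup\{A_{k,a,s},P_b\}.$$

Without the overflow rule, its frequency would be

$$\frac1{2q^2n}\sum_{i\in Y}\varphi^s_{i,b,k,a}\in[4\theta,96\theta].$$

The rule lowers this by at most $\epsilon\theta$. Let $f,f'\in[3\theta,96\theta]$ be the actual frequencies of $W$ under $z$ and $z'$, where by symmetry $f\ge f'$.

The ruler is independent of the other parts. So adding $R_j$ to $W$ multiplies its frequency by $j/n$. Take the least $j$ with $fj/n>\theta$. Then $fj/n\le\theta+96\theta/n\le(1+\epsilon)\theta$. Validity for $z$ puts $W\cup\{R_j\}$ in $y$. Validity for $z'$ then gives $f'j/n\ge(1-\epsilon)\theta$. Hence $f'\ge(1-2\epsilon)f$, and so $f-f'\le192\epsilon\theta$.

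Write $\delta_i=\varphi^s_{i,b,k,a}(z)-\varphi^s_{i,b,k,a}(z')$. We have shown that

$$\Big|\sum_{i\in Y}\delta_i\Big|\le2q^2n\cdot194\epsilon\theta\le7\epsilon n\qquad\text{whenever }|Y|\ge n/2.$$

Let $Y$ be the larger of $\{i:\delta_i\ge0\}$ and its complement. Then

$$\sum_i|\delta_i|\le2\Big|\sum_{i\in Y}\delta_i\Big|+\Big|\sum_{i\in[n]}\delta_i\Big|\le21\epsilon n.$$

Summing over $b,k,a$ proves the lemma. □

**LEMMA 5.6.** *For every $y$, we have $\Gamma\{z:\mathrm{dist}(z,E_y)<1\}\le e^{-M/200}$.*

PROOF. We may assume that $E_y$ contains a point $z'$. Let $\chi_e\in\{\pm1\}$ be the sign of $z'_e$, chosen arbitrarily if $z'_e=0$. Define

$$\Psi(z)=\sum_e\tanh\big((-\chi_ez_e)_+\big).$$

Let $z\in E_y$. If $\chi_ez_e<0$, Lemma 5.4 shows that the values of $\varphi_e^+-\varphi_e^-$ at $z$ and $z'$ differ by at least $\alpha|\tanh z_e|$. By Lemma 5.5, $\Psi(z)\le42\epsilon M/\alpha=0.042M$.

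The function Ψ is $\sqrt M$-Lipschitz, and $M\ge n^2$ is large. So $\Psi\le0.07M$ within distance 1 of $E_y$.

Under Γ, the terms of Ψ are independent, lie in $[0,1]$, and have mean at least $\Pr[z_e\ge1]\tanh1>0.12$. Hoeffding's inequality gives $\Gamma\{\Psi\le0.07M\}\le e^{-2(0.05)^2M}$. □

### 5.5 Proof of Theorem 3.3

Consider an algorithm for frequent itemset mining. By Lemma 5.2 and $h\ge4$, its output $y$ satisfies $z\in E_y$ with probability at least $9/16$. Apply Lemma 5.1, with κ from Lemma 5.3 and $B=M/200$ from Lemma 5.6. We get

$$S=\Omega\left(\frac{n^2q^2d\cdot nq^2}{\alpha^2\rho^2}\right)=\Omega\left(\frac{\Delta^3\ln(1/\theta)}{\epsilon^4\theta^2\rho^2}\right).$$

Now consider an algorithm for association rules. Add a new item $I_0$ to every transaction; the construction leaves room for it. The rule $W\Rightarrow I_0$ has support $f_W$, and it has confidence 1 if $f_W>0$. So the antecedents of the reported rules with consequent $I_0$ form an ϵ-close family of itemsets. This is a ρ-replicable itemset algorithm for transactions of length at most $\Delta-1$, and the same bound applies. This completes the proof of Theorem 3.3.

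## 6. SIMILAR SOLUTIONS

### 6.1 Proof of Theorem 3.4(a)

Correctness was shown in Section 3.1. The idea for similarity is that the number of frequent itemsets cannot grow quickly at most cut-offs, because it stays between 1 and $O(U)$.

Let $K(v)=|\mathcal F(v)|$, which is at least 1 because $\emptyset\in\mathcal F(v)$. By (3), the expected Jaccard distance between $\hat{\mathcal F}(v)$ and $\mathcal F(v)$ is at most

$$\min\{1,14D/K\}\le15D/(K+D).$$

Define the smoothed count

$$\Phi(v)=\sum_W\frac{u_W}{1+e^{(v-\ell_W)/\sigma}}.$$

Comparing term by term gives $\Phi\le K+D$ and $-\Phi'\ge D/(4\sigma)$. So the expected distance is at most $-60\sigma(\ln\Phi)'(v)$.

On $V$ we have $1/4\le\Phi\le U$, where the lower bound comes from the empty set. The interval $V$ has length $\epsilon/6$. Averaging over $v$ and using the triangle inequality, the expected distance between two runs is at most $720\sigma\ln(4U)/\epsilon$. This is at most ρ for the stated sample size. □

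### 6.2 Proof of Theorem 3.4(b)

Extend the seed by a uniformly random ordering of all itemsets. Output only the first reported itemset, or ∅ if nothing is reported. Two runs now disagree with probability at most the expected Jaccard distance [4], so the new algorithm is ρ-replicable. Its output is a uniformly random member of the original family.

Let $n=\Delta$, $\alpha=1000\epsilon\le1/2$ and $w(t)=\tanh^2(t_+)$. For $z\in\mathbb R^n$, define $\mu_z$ as follows. With probability $1-(1+\epsilon)\theta$, the transaction is empty. Otherwise choose $i\in[n]$ uniformly, and return $[n]\setminus\{i\}$ with probability $\alpha w(z_i)$ and $[n]$ with the remaining probability.

Both $\sqrt{\alpha w}$ and $\sqrt{1-\alpha w}$ are $\sqrt\alpha$-Lipschitz. So this family satisfies the condition of Lemma 5.1 with $\kappa^2=2\alpha(1+\epsilon)\theta/n$.

A nonempty $W\subseteq[n]$ has frequency

$$(1+\epsilon)\theta\Big(1-\frac\alpha n\sum_{i\in W}w(z_i)\Big).$$

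Thus a valid family contains all subsets of $\{i:z_i\le0\}$. Moreover, each of its members is a subset of $[n]$ with $\sum_{i\in W}w(z_i)\le n/500$.

For $W\subseteq[n]$ with $|W|\ge n/20$, let $E_W$ be the set of $z$ that satisfy this inequality. For all other outputs, let $E_W$ be empty. We check the two hypotheses of Lemma 5.1, for large $n$.

The function $w$ is 1-Lipschitz. So, within distance 1 of $E_W$, we have $\sum_{i\in W}w(z_i)\le0.04|W|+\sqrt{|W|}\le0.05|W|$. Under Γ, each term lies in $[0,1]$ and has mean above $0.09$. Hoeffding's inequality gives the first hypothesis with $B=\Omega(n)$.

With probability at least $0.99$, at least $0.4n$ coordinates of $z$ are negative. A valid family then has at least $2^{0.4n}$ members, of which at most $2^{0.29n}$ have size below $n/20$. So the output satisfies $z\in E_W$ with probability at least $0.99\cdot\frac34\cdot0.99>\frac12$.

Lemma 5.1 gives $S=\Omega(n^2/(\epsilon\theta\rho^2))$. □

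## 7. DISCUSSION

In the range of Theorem 3.3, the optimal sample size factors as

$$\frac\Delta{\epsilon^2\theta}\times\frac{\Delta^2\log(1/\theta)}{\epsilon^2\theta}\times\frac1{\rho^2}.$$

The first factor is the sample size of [7]. The second is, up to a constant, the number of bits that suffice to write that sample down once it is restricted to a known list of $O(\Delta/\theta)$ frequent items. So identical answers multiply the cost of sampling by the description length of the ordinary sample.

Nearly identical lists are much cheaper. They need only a randomized threshold, after which any standard mining algorithm can be run on the sample. Their cost also grows as $1/\theta$ rather than $1/\theta^2$, apart from logarithms.

Our results have three limitations.

- The algorithm of Theorem 3.2 applies correlated sampling to whole transcripts, and we do not claim that it is efficient.
- Theorem 3.3 assumes that Δ is large compared with $\epsilon^{-2}\ln(1/\theta)$. Some such assumption is necessary: for fixed Δ and θ, the bound of Section 3.1 grows only as $\epsilon^{-2}$. We do not determine the intermediate range.
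- The bounds of Theorem 3.4 differ by a factor of order $1/\epsilon$, even when $L=O(\Delta)$ and $h$ is constant.

## 8. CONCLUSION

We studied the sample size needed for two ϵ-close solutions to agree. For long transactions and sufficiently many items, we determined the cost of exact agreement up to a constant factor, for both itemsets and rules. It is cubic in the transaction length, while approximate agreement on itemsets is quadratic. Neither cost grows with the number of items or transactions. It would be interesting to attain the cubic bound in time polynomial in $2^\Delta$ and the sample size, and to find the exact dependence on ϵ for approximate agreement.
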